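\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ALem}{Lemma}
\renewcommand{\theALem}{A\arabic{ALem}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{Rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
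\newcommand{\ch}{\mathrm{ch}}

\begin{document}

\title{No Borel Identification Formula for the Average Treatment Effect on the Treated under a Complete Shadow Variable and Positivity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shadow variable that satisfies a completeness condition identifies the average treatment effect on the treated (ATT), provided that the assignment probability is below one. We show that this identification result cannot be made constructive: under these assumptions alone, no Borel function of the observed-data law equals the ATT. For outcomes in $[0,1]$, the minimax absolute error of Borel statistics computed from an entire infinite sample is $1/2$, the same as without the shadow variable. The examples have a continuous outcome and smooth, positive observed densities. Strict overlap fails only in the tails of the untreated outcome.
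We then determine what has to be added. Consider any assumption that bounds the tail of the assignment odds by an unknown member of a Borel, or analytic, family of sequences. A formula exists if and only if the assumption forces one fixed superlinear moment of the odds to be finite, and in that case we give the formula. For every other such assumption the minimax error remains $1/2$.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} Causal inference, completeness, identifiability, minimax lower bound, overlap}

\section{Introduction}\label{sec:intro}

An identification result for the average treatment effect on the treated (ATT) usually delivers two things. It shows that the observed-data law determines the ATT, and it supplies a formula that computes the ATT from that law. Estimators and influence functions are then derived from the formula. Under ignorability, for instance, the ATT is an average of a difference of regression functions, and this needs nothing more than a propensity score below one \citep{RR83,Hahn98}.

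For endogenous assignment, \citet{GSYZ} use a shadow variable (SV), a covariate that is related to the untreated outcome and is independent of the treatment given that outcome and the other covariates. The idea comes from missing data analysis \citep{DH10,WSK14,Miao24}, and a closely related causal model appears in \citet{Park24}. Lemma~1 of \citet{GSYZ} identifies the ATT nonparametrically under a completeness condition. Its proof shows that an integral equation has only one solution, without constructing it. Their efficiency theory adds a parametric assignment model and strict overlap, and their Appendix~E proposes a sieve estimator without analyzing it. Other constructive approaches add compactness or a penalty \citep{NP03,CP12}, or assume that a second integral equation is solvable \citep{LMT23}. This leaves the question of how much can be obtained from the identifying assumptions themselves.

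Several gaps between identification and estimation are known. An identified effect need not have a uniformly consistent estimator \citep{RR97,Aronow21}. \citet{GR26} give impossibility results for locally uniform inference in ill-posed problems that include the SV model, and \citet{Bucker26} studies inference as the SV becomes weak. Topological obstructions can rule out pointwise consistent procedures \citep{LS60,Boeken26}. \citet{MN19} stress that identification provides a Fisher-consistent functional, which may however be discontinuous. All of these results concern the passage from a finite sample to the population.

We find an obstruction that remains when the population is known. Call a function of the observed-data law a \emph{formula} if it is Borel measurable. This covers every expression built from expectations by countably many algebraic operations, suprema and limits. We obtain three main results, for outcomes in $[0,1]$.
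First, along a smooth one-parameter submodel with a fixed control law, the counterfactual mean among the treated can be any prescribed Borel function with values in a compact subinterval of $(0,1)$.
Second, under completeness, exclusion and positivity there is no formula for the ATT. The minimax risk from an infinite sample equals $1/2$, which is also attained by ignoring the SV. This holds in every total variation neighborhood of every law with densities on the unit square, so the observed association between the SV and the outcome may be strong.
Third, we characterize the analytic tail conditions on the assignment odds that restore a formula. They are exactly those that imply a fixed superlinear moment condition. We are not aware of an earlier example of a causal estimand that is identified under standard assumptions and has no identification formula.

The proofs draw on descriptive set theory. Inverses of injective linear operators can have arbitrarily high Borel class \citep{SR76,Ostrovskii01}, and injectivity can encode analytic sets \citep{Kaufman81}. \citet{Blackwell80} proved that no single Borel function recovers limits in probability, and our second result is in the same spirit. What we add is the realization of such phenomena by smooth probability laws in the SV model, the exact risk, and the characterization by overlap.

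Section~\ref{sec:prelim} sets up the model and defines formulas. Section~\ref{sec:lower} gives the examples and the lower bound, and Section~\ref{sec:overlap} treats overlap conditions. Section~\ref{sec:impl} returns to existing estimators. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $T\in\{0,1\}$ be the treatment, $Y_0,Y_1\in[0,1]$ the potential outcomes, and $Y=TY_1+(1-T)Y_0$. The Euclidean covariate $\X=(\U,\Z)$ has a fixed dimension, where $\Z$ is the SV and $\U$ may be empty. We write $P$ for the law of $\W=(T,Y,\X)$ and assume $0<p=\pr(T=1)<1$. The ATT is
\[
\Delta=\E(Y\mid T=1)-\mu,\qquad \mu=\E(Y_0\mid T=1).
\]

\subsection{Identification}

The identifying assumptions of \citet{GSYZ} are the following.
\begin{itemize}
\item[(i)] \emph{Completeness}: if $h(Y_0,\U)$ is integrable given $T=0$ and $\E\{h(Y_0,\U)\mid\X,T=0\}=0$, then $h(Y_0,\U)=0$ almost surely given $T=0$.
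\item[(ii)] \emph{Exclusion}: $\pr(T=1\mid Y_0,\X)=\pi(Y_0,\U)$.
\item[(iii)] \emph{Positivity}: $\pi(Y_0,\U)<1$ almost surely.
\end{itemize}
Condition (iii) is implicit in their division by $1-\pi$. Completeness is stated for integrable functions because their proof applies it to differences of functions $(1-\pi)^{-1}$, which are integrable and need not be bounded.

Let $O=\pi/(1-\pi)$ be the assignment odds. Under (ii) and (iii), for all bounded or nonnegative $a$,
\begin{equation}\label{eq:ipw}
\E\{Ta(Y_0,\X)\}=\E\{(1-T)\,O(Y,\U)\,a(Y,\X)\}.
\end{equation}
In particular $O$ solves the integral equation
\begin{equation}\label{eq:fredholm}
\E\{(1-T)\,O(Y,\U)-T\mid\X\}=0,
\end{equation}
and by (i) it is the only integrable solution. Then \eqref{eq:ipw} determines $\mu$. We write $\calM$ for the set of observed-data laws that arise under (i)--(iii), and $\mu(P)$ and $\Delta(P)$ for the identified values at $P\in\calM$.

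\subsection{Identification Formulas}

Let $\calP$ be the Polish space of all laws of $\W$, with the topology of weak convergence. Its Borel $\sigma$-field is the smallest one that makes the probability of every Borel event measurable \citep[Theorem 17.24]{Kechris95}. A \emph{formula} is a Borel function $\Psi:\calP\to\mR$. Expressions that are undefined at some laws are set to zero there.

Formulas are graded by the number of limits they involve. Continuous functions have Baire class $0$. For a countable ordinal $\alpha$, a function has Baire class $\alpha$ if it is a pointwise limit of a sequence of functions of lower classes. Every formula has some Baire class.

For $\calN\subset\calM$, define the minimax risk at infinite sample size,
\[
R_\infty(\calN)=\inf_{\widehat\Delta}\ \sup_{P\in\calN}\ \E_P\big|\widehat\Delta(\W_1,\W_2,\ldots)-\Delta(P)\big|,
\]
where $\widehat\Delta$ ranges over all Borel functions of an infinite independent sample from $P$.

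\begin{Lem}\label{lem:risk}
For every nonempty $\calN\subset\calM$,
\[
R_\infty(\calN)=\inf_\Psi\ \sup_{P\in\calN}|\Psi(P)-\Delta(P)|\le1/2,
\]
where the infimum is over formulas.
\end{Lem}

The upper bound comes from $\E(Y\mid T=1)-1/2$, the midpoint of the assumption-free bounds of \citet{Manski90}.

\begin{Rem}
The instruction ``solve \eqref{eq:fredholm} and substitute in \eqref{eq:ipw}'' does define $\Delta$ on $\calM$. The issue is whether its first step can be carried out by a countable procedure, such as a series expansion, an iteration, or a limit of sieve or penalized solutions. Any such procedure with Borel steps yields a formula.
\end{Rem}

\section{Nonexistence of a Formula}\label{sec:lower}

Our examples have no $\U$ and a scalar $Z\in[0,1]$; any further coordinates of $\X$ are set to zero. Smooth always means infinitely differentiable. For the rest of the paper, fix an arbitrary $\epsilon>0$ and an arbitrary law $P^*$ of $(T,Y,Z)$ such that $0<p<1$ and $(Y,Z)$ has a Lebesgue density on $[0,1]^2$ in each arm. Let $\calS$ consist of the laws $P\in\calM$ with the following properties:
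\begin{itemize}
\item $P$ is within $\epsilon$ of $P^*$ in total variation;
\item in each arm, the density of $(Y,Z)$ is smooth and positive on the closed square;
\item the assignment probability $\pi(y_0)$ is smooth on $(0,1)$, with $0<\pi<1$.
\end{itemize}
A \emph{smooth curve} is a family $(P_\xi)_{\xi\in[0,1]}$ of laws of $(T,Y,Z)$ whose densities are smooth and positive in $(\xi,y,z)\in[0,1]^3$, and under which the law of $(T,Y)$ does not depend on $\xi$. The map $\xi\mapsto P_\xi$ is then continuous. Moreover, $\Delta(P_\xi)=c-\mu(P_\xi)$ whenever $P_\xi\in\calM$, with the constant $c=\E(Y\mid T=1)$.

\subsection{The ATT along a Smooth Submodel}

Efficiency theory rests on the differentiability of the estimand along smooth submodels. Under (i)--(iii) alone, its behavior along such a submodel is essentially arbitrary.

\begin{Th}\label{th:universal}
Let $0<\delta<1/2$, and let $\varphi:[0,1]\to[\delta,1-\delta]$ be any Borel function. There is a smooth curve contained in $\calS$ such that
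\[
\mu(P_\xi)=\varphi(\xi)\qquad\text{for every }\xi\in[0,1].
\]
Along this curve the law of $(Y,Z)$ given $T=0$ is fixed, and $\xi=\E_{P_\xi}\{a(Z)\mid T=1\}$ for a polynomial $a$.
\end{Th}

The observed-data submodel is thus regular, and its parameter is estimated at the root-$n$ rate by a sample mean.

\begin{example}
Let $P^*$ be uniform and $\epsilon$ small. Let $\varphi$ equal $0.01$ on the rationals and $0.99$ elsewhere. Every law on the resulting curve satisfies (i)--(iii). The ATT exceeds $0.48$ if a certain population mean is rational, and it is below $-0.48$ if that mean is irrational.
\end{example}

The proof is in Appendix~\ref{app:universal}, and its idea is as follows. We divide the counterfactual distribution among countably many disjoint regions, with unknown masses $v_s$. Each Legendre coefficient of the law of $Z$ among the treated reveals one linear equation in these masses. We arrange the masses on a tree and let each equation express one mass through the sum over its children. If the tree has no infinite path, the solution is unique, which is completeness. But computing the mass at the root takes one infinite summation per node, and the rank of the tree can be any countable ordinal.

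\subsection{The Minimax Risk from an Infinite Sample}

A formula has one fixed Baire class, while the function $\varphi$ in Theorem~\ref{th:universal} can have any class. This gives the lower bound, proved in Appendix~\ref{app:lower}.

\begin{Th}\label{th:lower}
\begin{itemize}
\item[(a)] For every countable ordinal $\alpha$ and $0<\delta<1/2$, there is a curve as in Theorem~\ref{th:universal} such that $\sup_\xi|\Psi(P_\xi)-\Delta(P_\xi)|\ge1/2-\delta$ for every formula $\Psi$ of Baire class $\alpha$.
\item[(b)] $R_\infty(\calS)=R_\infty(\calM)=1/2$. In particular, no formula equals $\Delta$ on $\calS$.
\item[(c)] For every sequence of formulas $\Psi_1,\Psi_2,\ldots$, there is one $P\in\calS$ with $\Psi_j(P)\ne\Delta(P)$ for all $j$.
\end{itemize}
\end{Th}

In part (a) the formula may depend on the curve. Hence exact knowledge of the control law, and so of the integral operator, puts no common bound on the number of limits required. Part (c) shows that a formula cannot be rescued by splitting the model into countably many cases, even if an oracle reveals the case.

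\subsection{Verifying Completeness}

An injective Borel map between standard Borel spaces has a Borel inverse \citep[Corollary 15.2]{Kechris95}. Identification therefore yields a formula in any model with an identifiable Borel parametrization. The SV model escapes this argument because completeness is not a Borel condition.

\begin{prop}\label{prop:complete}
There is a smooth curve of completely randomized laws, with $\pi\equiv1/2$, such that the set of $\xi$ at which (i) holds is not analytic, and hence not Borel. Consequently, no Borel test based on an infinite sample decides (i) with error probability below $1/2$ at every $\xi$.
\end{prop}

\begin{Rem}
\citet{CSS13} show that a test of incompleteness with uniform size control has no nontrivial power. Their result also covers weaker notions such as bounded completeness. Proposition~\ref{prop:complete} is specific to completeness for integrable functions, but it requires no uniformity and allows infinitely many observations.
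\end{Rem}

\section{Overlap Conditions That Restore a Formula}\label{sec:overlap}

We now allow arbitrary covariates and impose no smoothness. By \eqref{eq:ipw}, the odds always have a finite first moment among the controls, since $\E\{(1-T)O\}=p$. We show that any fixed improvement on this moment is sufficient, and that among tail conditions on the odds such an improvement is necessary.

\subsection{A Formula under a Superlinear Moment}

Call $\Phi:[0,\infty)\to\mR$ \emph{superlinear} if it is continuous and convex and $\Phi(x)/x\to\infty$. Let $\Phi^*(s)=\sup_{x\ge0}\{sx-\Phi(x)\}$, and put
\[
\calM_\Phi=\big\{P\in\calM:\E\{(1-T)\Phi(O)\}<\infty\big\}.
\]
No bound on this moment is assumed to be known. For a bounded Borel function $b(\X)$, write $\bar b(Y,\U)=\E\{b(\X)\mid Y,\U,T=0\}$. Define
\begin{equation}\label{eq:G}
G_P(\lambda)=\inf_b\ \E\big[Tb(\X)+(1-T)\,\Phi^*\{\lambda Y-\bar b(Y,\U)\}\big],
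\end{equation}
which involves only the observed-data law.

\begin{Th}\label{th:formula}
Let $\Phi$ be superlinear. For every $\lambda\in\mR$, the map $P\mapsto G_P(\lambda)\in[-\infty,\infty)$ is Borel, and for $P\in\calM$,
\[
G_P(\lambda)=\lambda\,\E(TY_0)-\E\{(1-T)\Phi(O)\}.
\]
Hence a law $P\in\calM$ belongs to $\calM_\Phi$ if and only if $G_P(0)>-\infty$, and on $\calM_\Phi$ the ATT is given by the formula
\begin{equation}\label{eq:formula}
\Delta(P)=p^{-1}\{\E(TY)-G_P(1)+G_P(0)\}.
\end{equation}
\end{Th}

The proof, in Appendix~\ref{app:formula}, is an application of convex duality for entropy-like problems \citep{BL91}, familiar in causal inference from entropy balancing \citep{Hainmueller12}. The infimum in \eqref{eq:G} need not be attained, so no second integral equation has to be solvable.

\begin{example}\label{ex:entropy}
For $\Phi(x)=x\log x-x$ we have $\Phi^*=\exp$, and the moment condition is equivalent to $\E\{\log(1+O)\mid T=1\}<\infty$. It holds whenever the true assignment is logistic and linear in $(Y_0,\U)$ and $\U$ is integrable. The formula does not use the logistic form.
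\end{example}

\subsection{A Necessary and Sufficient Condition}

Let $\N=\{0,1,\ldots\}$. For $P\in\calM$, we measure overlap by the tail sequence
\[
\tau_P(m)=\pr\{O(Y_0,\U)>m\mid T=1\},\qquad m\in\N,
\]
which decreases to zero by positivity. An \emph{overlap condition} is a nonempty analytic set $\calA\subset[0,1]^\N$ of nonincreasing sequences that tend to zero. Analytic means a continuous image of $\N^\N$, and every nonempty Borel set qualifies. The corresponding model is
\[
\calM(\calA)=\{P\in\calM:\text{for some }a\in\calA,\ \tau_P(m)\le a(m)\text{ for all large }m\}.
\]
Odds bounded by an unknown constant correspond to $\calA=\{0\}$. Positivity alone corresponds to the set of all such sequences. Call $\calA$ \emph{dominated} if there is one sequence $a^*\to0$ such that each $a\in\calA$ satisfies $a(m)\le a^*(m)$ for all large $m$.

\begin{Th}\label{th:dichotomy}
For every overlap condition $\calA$, the following are equivalent:
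\begin{itemize}
\item[(a)] $\calA$ is dominated;
\item[(b)] $\calM(\calA)\subset\calM_\Phi$ for some superlinear $\Phi$;
\item[(c)] some formula equals $\Delta$ on $\calM(\calA)$;
\item[(d)] $R_\infty\{\calM(\calA)\}<1/2$.
\end{itemize}
If they fail, then for every $0<\delta<1/4$ there is a single smooth curve such that
\begin{equation}\label{eq:onecurve}
R_\infty\big[\{P_\xi:\xi\in[0,1]\}\cap\calS\cap\calM(\calA)\big]\ge1/2-2\delta.
\end{equation}
\end{Th}

The proof is in Appendix~\ref{app:dichotomy}. The risk under an overlap condition is therefore either $0$ or $1/2$, and whenever any formula works, \eqref{eq:formula} works for a suitable $\Phi$. For positivity alone, \eqref{eq:onecurve} strengthens Theorem~\ref{th:lower}(b). Even an analyst who is told a one-parameter family containing the true law, and is assured that (i)--(iii) hold at the true parameter, has no formula.

\begin{example}
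The condition that $\tau_P(m)\le1/\log\log m$ for all large $m$ yields a formula. The condition that $\tau_P(m)\le e^{-m}$ for infinitely many $m$ leaves the risk at $1/2$. To see that the latter is not dominated, take any $a^*\to0$. Choose $0=m_1<m_2<\cdots$ with $a^*(m_{j+1}-1)<e^{-m_j}$, and let $a(m)=e^{-m_j}$ for $m_j\le m<m_{j+1}$.
\end{example}

\section{Implications for Existing Estimators}\label{sec:impl}

Any sequence of estimators $\widehat\Delta_n$, truncated to $[-1,1]$, defines the formula $\limsup_n\E_P(\widehat\Delta_n)$, which equals $\Delta(P)$ wherever the sequence is consistent. Consider any countable collection of bases, penalties and data-driven Borel tuning rules for the sieve estimator of \citet[Appendix E]{GSYZ}. By Theorem~\ref{th:lower}(c), there is one law in $\calS$ at which all the resulting estimators are inconsistent. Any theory for that estimator must therefore restrict the model beyond (i)--(iii). Since $\E(Y_0)=\E\{(1-T)Y\}+p\mu$, there is also no formula for the mean of an outcome missing not at random under the corresponding SV assumptions.

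The lower bounds use a continuous outcome and unbounded odds. They do not affect the parametric efficiency theory of \citet{GSYZ}, which assumes strict overlap, or their application with a binary outcome. Theorem~\ref{th:formula} is a population statement, and we do not claim that it gives a consistent estimator on all of $\calM_\Phi$.

\appendix
\section*{Appendix}

Let $\calC\subset[0,1]$ be the Cantor set, and let $\Sigma^0_\alpha$ denote the additive Borel classes, indexed by countable ordinals $\alpha\ge1$. These classes increase with $\alpha$ and exhaust the Borel sets. Each is closed under countable unions and continuous preimages. We use the following facts from \citet{Kechris95}, where $E$ is a Polish space.
\begin{itemize}
\item[(F1)] Every real Borel function on $E$ has some Baire class $\alpha$. Under a function of Baire class $\alpha$, the preimage of an open set is $\Sigma^0_{\alpha+1}$ (Theorem 24.3).
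\item[(F2)] For each $\alpha$ there is a Borel subset of $\calC\times E$ whose sections are exactly the $\Sigma^0_\alpha$ subsets of $E$. If $E$ is uncountable, some Borel subset of $E$ is not $\Sigma^0_\alpha$ (Theorems 22.3 and 22.4).
\item[(F3)] Every Borel subset of $E$ is the image of a closed subset of $\N^\N$ under a continuous injection (Theorem 13.7).
\item[(F4)] The set of trees on $\N$ without an infinite branch is not analytic (a consequence of Theorem 27.1).
\end{itemize}

\section{Proof of Lemma~\ref{lem:risk}}

Truncating $\widehat\Delta$ to $[-1,1]$ does not increase its risk. After truncation, $\Psi(P)=\E_P(\widehat\Delta)$ is Borel: this is clear for indicators of finite-dimensional rectangles, and it extends by the monotone class theorem. Jensen's inequality gives $|\Psi(P)-\Delta(P)|\le\E_P|\widehat\Delta-\Delta(P)|$.

Conversely, the empirical measures converge weakly to $P$ almost surely. As $\calP$ is Polish, the set of samples on which they converge is Borel, and the limit is a Borel map on that set. Applying a formula $\Psi$ to the limit gives a statistic that equals $\Psi(P)$ almost surely. Finally, $\E(Y\mid T=1)-1/2$ has error $|\mu-1/2|\le1/2$. \hfill$\square$

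\section{From Linear Systems to Shadow Variable Models}\label{app:encode}

Let $I$ be a countable set partitioned into nonempty \emph{groups}, and let $t_i$, $i\in I$, lie in an interval $[\underline t,1-\underline t]$ with $0<\underline t<1/2$. A \emph{system} is a countable list of equations
\[
L_{j,\xi}(v)=m_j(\xi),\qquad v\in\ell^1(I),\quad \xi\in[0,1].
\]
Here each $m_j$ is smooth. Each $L_{j,\xi}$ is a linear combination of a fixed finite set of coordinates $v_i$ and group sums $\sum_{i\in\Gamma}v_i$, with coefficients that are smooth in $\xi$. The system is \emph{injective at $\xi$} if $v=0$ is the only element of $\ell^1(I)$ with $\sum_iv_i=0$ and $L_{j,\xi}(v)=0$ for all $j$. A \emph{proper solution at $\xi$} is a probability vector that solves the equations and has finitely many nonzero entries in each group.

\begin{ALem}\label{lem:encode}
Given $I$, its groups and $(t_i)$, there are integers $H$ and $H_i$, $i\in I$, such that every system has an associated smooth curve, within $\epsilon$ of $P^*$, with the following properties.
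\begin{itemize}
\item[(a)] $P_\xi$ satisfies (i) if and only if the system is injective at $\xi$.
\item[(b)] If the system is injective at $\xi$ and has a proper solution $v$ there, then $P_\xi\in\calS$ and
\[
\mu(P_\xi)=\sum_it_iv_i,\qquad \tau_{P_\xi}(m)\le2\sum_{i:H_i>m}v_i\quad(m\ge H).
\]
\item[(c)] If no $L_{j,\xi}$ depends on $\xi$, then neither does the control law, and each $m_j(\xi)$ equals $\E_{P_\xi}\{a_j(Z)\mid T=1\}$ for a polynomial $a_j$.
\end{itemize}
\end{ALem}

\begin{proof}
\emph{Step 1: a base law.} Keep the value $p$ of $P^*$. By the Weierstrass theorem, there are strictly positive polynomial densities $\bar f_0,\bar f_1$ on $[0,1]^2$ within $\epsilon/4$ in $L^1$ of the two arm densities of $P^*$. Let $d_0$ bound their degrees, and put $f(y)=\int\bar f_0(y,z)\,dz$ and $\bar q(z)=\int\bar f_1(y,z)\,dy$. For $0<\eta\le\underline t/2$, take a smooth $\chi_0:[0,1]\to[0,1]$ that equals one on $[0,\eta]\cup[1-\eta,1]$ and zero on $[2\eta,1-2\eta]$. Define
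\[
\bar k(z\mid y)=\chi_0(y)\bar q(z)+\{1-\chi_0(y)\}\bar f_0(y,z)/f(y).
\]
This is a smooth positive conditional density, and a polynomial in $z$ of degree at most $d_0$. Fix $\eta$ so small that $\|f\bar k-\bar f_0\|_1\le\epsilon/4$. Put $\kappa=\min(\epsilon,\min\bar k,\min\bar f_1)/8$, and fix $0<\gamma\le\underline t$ with $\gamma\|\bar k\|_\infty\le\kappa$.

\emph{Step 2: one density for each unknown.} Enumerate the groups as $\Gamma_1,\Gamma_2,\ldots$, and let $J_n=[4^{-n}\eta,\,2\cdot4^{-n}\eta]$. Inside $J_n$, choose disjoint nondegenerate closed intervals $B_i$, $i\in\Gamma_n$, that accumulate at most at the left endpoint of $J_n$. Let $g_i$ be a smooth probability density supported in $B_i\cup(1-B_i)$ with mean $(t_i-\gamma/2)/(1-\gamma)$. This mean lies in $[\eta,1-\eta]$, so it is attained by mixing a density on $B_i$ with its reflection. The $g_i$ have disjoint supports, on which $\bar k(\cdot\mid y)=\bar q$. For $v\in\ell^1(I)$, write $r_v=\sum_iv_ig_i$.

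With $g_i^*=g_i/\int g_i^2$ we have $v_i=\int g_i^*r_v$. The sum of $v$ over $\Gamma_n$ is the integral of $r_v$ against a smooth function that equals one on $J_n\cup(1-J_n)$ and zero on the other sets of this form. Hence each equation can be written as
\[
\int\psi_j(\xi,y)\,r_v(y)\,dy=m_j(\xi),\qquad \psi_j\text{ smooth on }[0,1]^2.
\]

Let $\mathcal V$ be the space of smooth functions on $[0,1]$ orthogonal to every $g_i$. We claim that any $r\in L^1[0,1]$ orthogonal to $\mathcal V$ equals $r_v$ for some $v\in\ell^1(I)$. Let $N$ be the countable closed set consisting of $0$, $1$, the left endpoints of the $J_n$ and their reflections. A smooth $\chi$ with compact support outside $N$ meets only finitely many of the supports of the $g_i$, and $\chi-\sum_i(\int\chi g_i)g_i^*\in\mathcal V$. With $v_i=\int g_i^*r$, it follows that $\int\chi r=\int\chi\sum_iv_ig_i$. Since $\chi$ is arbitrary, $r=\sum_iv_ig_i$ almost everywhere, and $\sum_i|v_i|=\|r\|_1$. This proves the claim.

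Append to the list $(\psi_j,m_j)$ a countable subset of $\mathcal V$ that is dense in $\mathcal V$ for the supremum norm, with right sides zero. Every $r_v$ satisfies the added equations. Renumber the whole list by $j\ge1$.

\emph{Step 3: the curve.} Let $e_j$ be the orthonormal Legendre polynomial on $[0,1]$ of degree $d_0+j$. Define
\begin{align*}
k_\xi(z\mid y)&=\bar k(z\mid y)+\sum_jc_je_j(z)\psi_j(\xi,y),\\
q_\xi(z)&=\gamma\int k_\xi(z\mid y)\,dy+(1-\gamma)\Big\{\bar q(z)+\sum_jc_je_j(z)m_j(\xi)\Big\},
\end{align*}
where $c_j>0$ is so small that the $j$th term of each series has $C^j$ norm at most $2^{-j}\kappa$. Both functions are smooth in all arguments and integrate to one in $z$. Also $|k_\xi-\bar k|\le\kappa$ and $|q_\xi-\bar q|\le2\kappa$. Let $P_\xi$ have the densities
\[
f(y)k_\xi(z\mid y)\ \text{ given }T=0,\qquad \bar f_1(y,z)+q_\xi(z)-\bar q(z)\ \text{ given }T=1.
\]
They are positive and within $\epsilon$ in $L^1$ of those of $P^*$, and their $y$-marginals do not depend on $\xi$. So we have a smooth curve, and $Z$ has density $q_\xi$ among the treated. Part (c) follows from
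\[
\int e_jq_\xi\,dz=\gamma c_j\int\psi_j\,dy+(1-\gamma)c_jm_j(\xi).
\]

\emph{Step 4: completeness.} Writing $r=hf$, condition (i) says that $r=0$ is the only element of $L^1[0,1]$ with $\int k_\xi(z\mid y)r(y)\,dy=0$ for almost all $z$. The $e_j$ are orthonormal and orthogonal to all polynomials of degree at most $d_0$. So this equation is equivalent to
\[
\int\bar k(\cdot\mid y)r(y)\,dy=0\quad\text{and}\quad\int\psi_j(\xi,y)r(y)\,dy=0\ \text{ for all }j.
\]
By Step 2, the added equations hold exactly when $r=r_v$ for some $v\in\ell^1(I)$. The remaining ones then read $(\sum_iv_i)\bar q=0$ and $L_{j,\xi}(v)=0$. This proves (a).

\emph{Step 5: the full-data law.} Let $v$ be a proper solution, and put $g=\gamma+(1-\gamma)r_v$. This is a positive probability density with mean $\sum_it_iv_i$. It is smooth on $(0,1)$, because only finitely many nonzero terms of $r_v$ meet any compact subinterval. By construction, $\int k_\xi(z\mid y)g(y)\,dy=q_\xi(z)$.

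Draw $T$ with success probability $p$. Draw $Y_0$ from $f$ if $T=0$ and from $g$ if $T=1$. In both arms, draw $Z$ from $k_\xi(\cdot\mid Y_0)$, and then $Y_1$ from the law of $Y$ given $Z$ and $T=1$ under $P_\xi$. The observed-data law is $P_\xi$, and
\[
\pr(T=1\mid Y_0=y,Z)=\frac{pg(y)}{pg(y)+(1-p)f(y)}\in(0,1).
\]
Thus (ii) and (iii) hold, $P_\xi\in\calS$, and $\mu(P_\xi)=\sum_it_iv_i$.

Finally, $O\le Cg$ with $C=p/\{(1-p)\min f\}$. Put $H=\lceil2C\rceil$ and $H_i=\lceil2C\|g_i\|_\infty\rceil$, which do not depend on the system. Suppose that $O(y)>m\ge H$. Then $g(y)>2$, so $g(y)\le2r_v(y)=2v_ig_i(y)$ for the one index $i$ with $g_i(y)>0$. Moreover $m<O(y)\le H_i$. Integrating $g$ over $\{O>m\}$ gives the tail bound.
\end{proof}

\section{Proof of Theorem~\ref{th:universal}}\label{app:universal}

A \emph{representation} is a countable rooted tree without an infinite path, in which each node $s$ carries a function $F_s:[0,1]\to[0,1]$, a smooth function $m_s$ and a sign $\sigma_s$, such that
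\[
F_s=m_s+\sigma_s\sum_{s'\in\ch(s)}F_{s'}.
\]
Here $\ch(s)$ is the possibly empty set of children of $s$. We require that at every $\xi$ the sum is at most one and has finitely many nonzero terms. The tree represents the function at its root.

The indicator of every Borel subset of $[0,1]$ has a representation. For a relatively open set, take as children of the root the members of a countable, locally finite smooth partition of unity with compact supports in that set. For a complement, put a new root with $m_s=1$ and $\sigma_s=-1$ above the old root. For a countable disjoint union, join the trees under a new root with $m_s=0$ and $\sigma_s=1$. None of these steps creates an infinite path, so the claim follows from Dynkin's $\pi$--$\lambda$ theorem.

By binary expansion, there are Borel sets $D_j$ with
\[
\varphi=\delta+(1-2\delta)\sum_{j\ge1}2^{-j}1_{D_j}.
\]
Take disjoint representations of the $1_{D_j}$, with roots $o_j$. Add a one-node tree $o_0$ representing the function $\xi\mapsto\xi$. The \emph{basic groups} are the singletons $\{o_j\}$, $j\ge0$, and the nonempty sets $\ch(s)$. Give $\{o_j\}$ the weight $(1-\delta)2^{-j}$ for $j\ge1$, and give the other basic groups positive weights that sum to $\delta$. Write $w_\Gamma$ for the weight of $\Gamma$, and $w(s)$ for the weight of the group containing $s$. Let $I$ consist of all nodes and of one extra index $\Gamma'$ for each basic group $\Gamma$. Each extra index forms its own group. Consider the system
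\[
\frac{v_s}{w(s)}-\sigma_s\sum_{s'\in\ch(s)}\frac{v_{s'}}{w(s')}=m_s(\xi),\qquad v_{\Gamma'}+\sum_{s\in\Gamma}v_s=w_\Gamma,
\]
with one equation for each node $s$ and one for each basic group $\Gamma$. It has the required form because $w(\cdot)$ is constant on $\ch(s)$, and its left sides do not depend on $\xi$.

The system is injective. In a solution of the homogeneous equations, a node with $v_s\ne0$ has a child with a nonzero value, and iterating would give an infinite path. So $v$ vanishes at all nodes, and then at all extra indices.

The vector with $v_s=w(s)F_s(\xi)$ and $v_{\Gamma'}=w_\Gamma\{1-\sum_{s\in\Gamma}F_s(\xi)\}$ is a proper solution, since the weights sum to one. Let $\underline t=\delta/\{2(1-\delta)\}$. For $j\ge1$, put $t_i=1-\underline t$ at $i=o_j$ and $t_i=\underline t$ at $i=\{o_j\}'$. Put $t_i=1/2$ at all other indices. Then
\[
\sum_it_iv_i=\frac\delta2+(1-\delta)\sum_{j\ge1}2^{-j}\{\underline t+(1-2\underline t)1_{D_j}(\xi)\}=\varphi(\xi).
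\]
Lemma~\ref{lem:encode}(b) gives $P_\xi\in\calS$ and $\mu(P_\xi)=\varphi(\xi)$. Lemma~\ref{lem:encode}(c), applied to the equation of $o_0$, gives the remaining assertions. \hfill$\square$

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

(a) By (F2), choose a Borel set $D\subset[0,1]$ that is not $\Sigma^0_{\alpha+1}$. Apply Theorem~\ref{th:universal} with $\varphi=\delta$ on $D$ and $\varphi=1-\delta$ elsewhere, so that $\Delta(P_\xi)=c-\varphi(\xi)$. If a formula $\Psi$ of Baire class $\alpha$ had error below $1/2-\delta$ along the curve, then $D=\{\xi:\Psi(P_\xi)>c-1/2\}$. This set is $\Sigma^0_{\alpha+1}$ by (F1) and the continuity of the curve, a contradiction.

(b) Every formula has some Baire class. By (a), its maximal error on $\calS$ is at least $1/2-\delta$ for every $\delta$. Now apply Lemma~\ref{lem:risk}.

(c) Put $\mu_j(P)=\E_P(Y\mid T=1)-\Psi_j(P)$ and
\[
\mathcal D_j=\{P\in\calP:\lfloor10^j\mu_j(P)\rfloor\equiv4\pmod{10}\},\qquad j\ge1.
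\]
These countably many Borel sets lie in one class $\Sigma^0_\alpha$. Let $\mathcal U\subset\calC\times([0,1]\times\N)$ be the set given by (F2) for this class. Let $d_j(\xi)=3$ if $\xi\in\calC$ and $(\xi,\xi,j)\in\mathcal U$, and let $d_j(\xi)=4$ otherwise. Apply Theorem~\ref{th:universal} to the Borel function $\varphi=\sum_{j\ge1}10^{-j}d_j$, which takes values in $[1/3,4/9]$.

The set $\{(\xi,j):j\ge1,\ P_\xi\in\mathcal D_j\}$ is $\Sigma^0_\alpha$, so it is the section of $\mathcal U$ at some $\xi_0\in\calC$. Thus $d_j(\xi_0)=4$ if and only if $P_{\xi_0}\notin\mathcal D_j$. Hence $\mu(P_{\xi_0})=\varphi(\xi_0)$ and $\mu_j(P_{\xi_0})$ differ in their $j$th decimal digit, for every $j$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:complete}}\label{app:trees}

We first construct a system that is also used for Theorem~\ref{th:dichotomy}. Let $Q$ be the set of nonempty finite sequences in $\N$. For a finite sequence $s$, write $|s|$ for its length, $s^-$ for $s$ without its last entry, and $si$ for $s$ followed by $i$. For $\omega\in\N^\N$, write $\omega|l$ for its first $l$ entries. From now on a \emph{tree} is a subset of $Q$ closed under taking nonempty initial segments. A \emph{branch} of a tree is an $\omega$ with $\omega|l$ in the tree for all $l\ge1$.

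Identify $\calC$ homeomorphically with $\{0,1\}^Q$, and let $S_\xi\subset Q$ be the set coded by $\xi\in\calC$. The codes of trees form a closed set. For $s\in Q$, the sets $\{\xi\in\calC:s\in S_\xi\}$ and $\{\xi\in\calC:s\notin S_\xi\}$ are compact and disjoint. Let $\chi_s$ be a smooth function on $[0,1]$ equal to zero on the first and to one on the second.

Let $I=Q\cup\{*\}$. Its groups are $\{*\}$ and the sets $\{si:i\in\N\}$ for $s\in Q\cup\{\emptyset\}$. Take positive weights $w_s$, $s\in Q\cup\{\emptyset\}$, such that $\sum_{l\ge0}w_{\omega|l}\le1$ for all $\omega$. Consider the system
\begin{equation}\label{eq:flow}
\sum_{i\in\N}v_{(i)}=w_\emptyset,\qquad
\frac1{w_s}\sum_{i\in\N}v_{si}-\frac{v_s}{w_{s^-}}=0,\qquad
\chi_s(\xi)v_s=0\qquad(s\in Q).
\end{equation}

\begin{ALem}\label{lem:flow}
Suppose that $\xi\in\calC$ and $S_\xi$ is a tree. Each branch $\omega$ of $S_\xi$ gives a proper solution of \eqref{eq:flow}, with
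\[
v_{\omega|(l+1)}=w_{\omega|l}\quad(l\ge0),\qquad v_*=1-\sum_{l\ge0}w_{\omega|l},
\]
and all other entries zero. The system is injective at $\xi$ if and only if $S_\xi$ has at most one branch.
\end{ALem}

\begin{proof}
The first assertion follows by substitution. Two branches give two different proper solutions, whose difference contradicts injectivity.

Suppose that there is at most one branch, and let $v$ solve the homogeneous equations with total sum zero. If $v_s\ne0$ for some $s\in Q$, the second equation gives an infinite chain of successive children of $s$ with nonzero values. By the third equation they all lie in $S_\xi$, so $s$ is an initial segment of a branch. If there is no branch, $v$ therefore vanishes on $Q$. If there is one branch $\omega$, then $v$ vanishes on $Q$ outside $\{\omega|l:l\ge1\}$. The first equation gives $v_{\omega|1}=0$, and the second gives $v_{\omega|l}=0$ by induction. In both cases $v_*=0$, because the total sum is zero.
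\end{proof}

To prove the proposition, take $w_s=2^{-|s|-1}$ and $t_i=1/2$, and apply Lemma~\ref{lem:encode}. Draw $(Y_0,Z)$ from the control law of $P_\xi$, set $Y_1=Y_0$, and draw $T$ independently with probability $1/2$. This is a smooth curve with the same control laws. When $S_\xi$ is a tree, (i) holds exactly if $S_\xi$ has at most one branch.

Map a tree $S$ to the tree that consists of all nonempty finite sequences of zeros, the sequence $(1)$, and all elements of $S$ prefixed by $1$. This map is continuous, and the image has at most one branch exactly if $S$ has none. Continuous preimages of analytic sets are analytic. By (F4), the set of $\xi$ at which (i) holds is therefore not analytic. A test as in the statement would make this set Borel, since it would be the set where the probability of accepting (i) exceeds $1/2$. \hfill$\square$

\section{Proof of Theorem~\ref{th:formula}}\label{app:formula}

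The function $\Phi$ is bounded below, and $\Phi^*$ is finite and continuous. Write $\Lambda(b)$ for the expectation in \eqref{eq:G}.

\emph{Measurability.} Consider the countable class of rational-valued simple functions on a countable algebra that generates the Borel sets for $\X$. Under any $P$, every bounded $b$ is an almost sure limit of a uniformly bounded sequence from this class, and $\Lambda$ converges along such a sequence. So the infimum may be restricted to this class. For fixed $b$, replace $\bar b$ by the averages of $b$ among controls over the cells of a finite partition for $(Y,\U)$, with value zero on null cells. The resulting expression is Borel in $P$. Along refining partitions that generate the Borel sets it converges to $\Lambda(b)$, by the martingale convergence theorem. Hence $G_P(\lambda)$ is Borel.

\emph{Duality.} Fix $P\in\calM$. For $h(Y,\U)\ge0$ integrable among the controls, put
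\[
L(h,b)=\E[(1-T)\{\lambda Yh-\Phi(h)\}]+\E[\{T-(1-T)h\}b(\X)]\in[-\infty,\infty).
\]
This is concave in $h$ and affine in $b$. Conditioning on $(Y,\U)$ among the controls and maximizing pointwise gives $\sup_hL(h,b)=\Lambda(b)$. Indeed, $\lambda Y-\bar b$ is bounded, so the pointwise maximizers lie in a compact interval, and a finite grid gives measurable near-maximizers. By \eqref{eq:ipw}, for every $b$,
\[
L(O,b)=\lambda\,\E(TY_0)-\E\{(1-T)\Phi(O)\}=:\ell.
\]
Therefore $G_P(\lambda)\ge\ell$.

For the reverse inequality, let $c<G_P(\lambda)$ be real; if there is no such $c$, there is nothing to prove. Put $K_b=\{h\ge0:L(h,b)\ge c\}$. This set is convex, and it is closed in $L^1$ by Fatou's lemma. By superlinearity, $\E\{(1-T)\Phi(h)\}$ is bounded on $K_b$, so $K_b$ is uniformly integrable. By the Dunford--Pettis theorem, $K_b$ is weakly compact.

Suppose that $K_{b_1}\cap\cdots\cap K_{b_n}$ were empty. Then the nonempty convex set
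\[
\{x\in\mR^n:\text{for some }h,\ x_i\le L(h,b_i)\text{ for all }i\}
\]
would be disjoint from $[c,\infty)^n$. A separating hyperplane would give nonnegative $\theta_i$ summing to one with $\sum_i\theta_iL(h,b_i)\le c$ for all $h$. That is, $\Lambda(\sum_i\theta_ib_i)\le c$, which contradicts $c<G_P(\lambda)$.

By compactness, some $h$ lies in every $K_b$. Multiplying $b$ by arbitrary real numbers shows that $\E[\{T-(1-T)h\}b(\X)]=0$ for all bounded $b$. So $h$ solves \eqref{eq:fredholm}, and $h=O$ by (i). Hence $\ell\ge c$, and letting $c$ increase gives $G_P(\lambda)=\ell$. Subtracting the values at $\lambda=1$ and $\lambda=0$ gives \eqref{eq:formula}. \hfill$\square$

\section{Proof of Theorem~\ref{th:dichotomy}}\label{app:dichotomy}

We need two lemmas. The first is a classical form of Borel inseparability; see \citet{Becker86} for related examples. The second adapts the argument by which \citet{Kechris77} finds superperfect sets inside unbounded analytic sets. We include both proofs.

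\begin{ALem}\label{lem:insep}
For $i=0,1$, let $\calC_i$ be the set of codes of trees that have exactly one branch, with first entry $i$. No Borel set contains $\calC_0$ and is disjoint from $\calC_1$.
\end{ALem}

\begin{proof}
Suppose that a $\Sigma^0_\alpha$ set $D$ does. By (F2), take a Borel set $B_0\subset\N^\N$ that is not $\Sigma^0_\alpha$, and let $B_1$ be its complement. By (F3), there are closed sets $E_i\subset\N^\N$ and continuous bijections $\phi_i:E_i\to B_i$. After prefixing, we may assume that all elements of $E_i$ start with $i$. For $\zeta\in\N^\N$, define the tree
\[
S(\zeta)=\{\omega|l:\ l\ge1,\ i\in\{0,1\},\ \omega\in E_i,\ \phi_i(\omega)|l=\zeta|l\}.
\]
Whether $s\in S(\zeta)$ depends only on the first $|s|$ entries of $\zeta$, so the code of $S(\zeta)$ is continuous in $\zeta$. A branch of $S(\zeta)$ starting with $i$ is a limit of points $\omega^{(l)}\in E_i$ with $\phi_i(\omega^{(l)})\to\zeta$. It therefore lies in $E_i$ and is mapped to $\zeta$. Conversely, $\phi_i^{-1}(\zeta)$ is a branch when $\zeta\in B_i$. So the code lies in $\calC_i$ when $\zeta\in B_i$. This makes $B_0$ a continuous preimage of $D$, a contradiction.
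\end{proof}

\begin{ALem}\label{lem:tails}
Let $\calA$ be an overlap condition that is not dominated, and let $H_s\in\N$, $s\in Q$, be arbitrary. There are numbers $\rho_s>0$, $s\in Q\cup\{\emptyset\}$, and sequences $a_\omega\in\calA$, $\omega\in\N^\N$, such that
\[
a_\omega(H_{\omega|(l+1)})>\rho_{\omega|l}\qquad\text{for all }\omega\text{ and all }l\ge0.
\]
\end{ALem}

\begin{proof}
A countable union of dominated sets is dominated. Indeed, given dominating sequences $a_1^*,a_2^*,\ldots$, choose $m_1<m_2<\cdots$ with $\max_{i\le j}a_i^*(m)\le1/j$ for $m\ge m_j$, and let $a^*(m)=1/j$ for $m_j\le m<m_{j+1}$.

Write $\calA=F(\N^\N)$ with $F$ continuous. Let $V^\circ$ be the union of all cylinders in $\N^\N$ whose image is dominated, and let $E$ be its complement. Then $F(V^\circ)$ is dominated, so $E$ is nonempty. If a cylinder $V$ meets $E$, then $F(V)$ is not dominated, and hence neither is $F(V\cap E)$. So the nonincreasing sequence $m\mapsto\sup_{\zeta\in V\cap E}F(\zeta)(m)$ does not tend to zero, and it stays strictly above some $\rho(V)>0$.

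Start from $V_\emptyset=\N^\N$. Given a cylinder $V_s$ that meets $E$, put $\rho_s=\rho(V_s)$. For each $i\in\N$, choose $\zeta\in V_s\cap E$ with $F(\zeta)(H_{si})>\rho_s$. By continuity, this inequality holds throughout some cylinder $V_{si}\subset V_s$ that contains $\zeta$ and has length greater than $|s|$. For each $\omega$, the nested cylinders $V_{\omega|l}$ intersect in one point $\zeta_\omega$. Take $a_\omega=F(\zeta_\omega)$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:dichotomy}.}
Suppose that (a) holds. Choose $m_1<m_2<\cdots$ with $a^*(m_j)\le2^{-j}$, and let $\Phi(x)=\sum_j(x-m_j)_+$, which is superlinear. By \eqref{eq:ipw}, $\E\{(1-T)(O-m)_+\}\le p\,\tau_P(m)$. For $P\in\calM(\calA)$ we have $\tau_P(m_j)\le2^{-j}$ for all large $j$, so $P\in\calM_\Phi$. This proves (b). Theorem~\ref{th:formula} shows that (b) implies (c), and Lemma~\ref{lem:risk} shows that (c) implies (d). It remains to prove \eqref{eq:onecurve} when (a) fails, since letting $\delta\to0$ then shows that (d) fails.

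Use the set $I$ and the groups of Appendix~\ref{app:trees}. Put $t_s=\delta$ if $s$ starts with $0$, $t_s=1-\delta$ for all other $s\in Q$, and $t_*=1/2$. Lemma~\ref{lem:encode} supplies $H$, $H_*$ and $H_s$ before the system is chosen. Apply Lemma~\ref{lem:tails} to these $H_s$, and define
\[
w_\emptyset=1-\delta,\qquad w_s=\min(\delta/2,\rho_s/4)\ \ (|s|=1),\qquad w_s=\min(w_{s^-}/2,\rho_s/4)\ \ (|s|\ge2).
\]
These weights sum to at most one along every $\omega$. Let $(P_\xi)$ be the curve associated with \eqref{eq:flow}.

Take $\xi\in\calC_0\cup\calC_1$, and let $\omega$ be the branch of $S_\xi$. By Lemmas~\ref{lem:encode} and~\ref{lem:flow}, $P_\xi\in\calS$. Since $v_*\le\delta$,
\begin{equation}\label{eq:gap}
\mu(P_\xi)\le2\delta\quad(\xi\in\calC_0),\qquad\mu(P_\xi)\ge1-2\delta\quad(\xi\in\calC_1).
\end{equation}
To check the overlap condition, let $m\ge\max(H,H_*,H_{\omega|1})$. If no $l\ge1$ has $H_{\omega|(l+1)}>m$, then $\tau_{P_\xi}(m)=0$. Otherwise, for the least such $l$,
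\[
\tau_{P_\xi}(m)\le2\sum_{j\ge l}w_{\omega|j}\le4w_{\omega|l}\le\rho_{\omega|l}<a_\omega(H_{\omega|(l+1)})\le a_\omega(m).
\]
Hence $P_\xi\in\calM(\calA)$.

If \eqref{eq:onecurve} failed, Lemma~\ref{lem:risk} would give a formula $\Psi$ with error below $1/2-2\delta$ at all of these laws. By \eqref{eq:gap} and $\Delta(P_\xi)=c-\mu(P_\xi)$, the Borel set $\{\xi\in\calC:\Psi(P_\xi)>c-1/2\}$ would contain $\calC_0$ and be disjoint from $\calC_1$. This contradicts Lemma~\ref{lem:insep}. \hfill$\square$

\end{document}
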